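# The Cost of One Bregman Ball-Picard Step: Query Lower Bounds for Bregman Contractions and Their Sharpness at Noncritical Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the Bregman Ball-Picard Method is a fixed point of $\Pi\circ T$, where $\Pi$ is the Bregman projection onto a Bregman ball. El Amri and Moudafi analyzed the method for resolvents and asked whether it extends to Bregman-nonexpansive operators $T$. We show that the Fejér estimate extends, but that the step can be as hard as a general Brouwer problem. For a $C^2$ Legendre kernel with positive definite Hessian, a ball in the interior of a compact convex domain in $\mathbb R^n$, and a contraction ratio $\theta\le1$, we define an explicit index $m\le n-1$. If $m\ge2$, computing one step with residual $\varepsilon$ takes $\Omega(\varepsilon^{-(m-1)})$ evaluations of $T$ in the worst case, even with randomization. A randomized algorithm attains this bound for all but at most $n$ values of $\theta$. For the entropy on a sufficiently large domain, with $n\ge3$, the complexity is $\Theta(\varepsilon^{-(n-2)})$, however small $\theta\in(0,1)$ is. For suitable balls and kernels with condition number arbitrarily close to one, constant accuracy costs $2^{\Omega(n)}$ evaluations, and in $\ell^2$ the step need not exist. Finally, for proximal operators in dimension at least two, uniqueness of the step fails for every nonquadratic $C^3$ kernel on $\mathbb R^n$ with positive definite Hessian and surjective gradient.

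**Keywords.** Bregman distance, Ball-Picard method, Bregman-nonexpansive operator, query complexity, Brouwer fixed point.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 65K10, 68Q17.

## 1. Introduction

The Ball-Proximal Point Method of Gruntkowska, Li, Rane and Richtárik [9], also considered by Carmon et al. [3], repeatedly minimizes a convex function over a ball centered at the current point. Moudafi [12] adapted it to fixed-point problems. El Amri and Moudafi [7] then introduced a Bregman version, whose step from $x$ is a solution $z$ of

$$z=\Pi(Tz),\qquad \Pi w=\arg\min_{y\in B}D_h(y,w),\qquad B=\{y: D_h(y,x)\le t\}. \tag{1.1}$$

When $T$ is a Bregman resolvent, they obtain a solution from Brouwer's theorem. They also prove that each nonterminal step decreases the Bregman distance from every fixed point by at least $t$. They leave open the extension to Bregman-nonexpansive operators, the uniqueness of the step, and the convergence of the inner iteration $z\mapsto\Pi(Tz)$ proposed for computing it.

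This note asks how far these results can be improved, and in particular what one step costs. Richtárik and Li [13] proved a sharp lower bound on the *number* of Euclidean ball-proximal steps, each step being supplied by an oracle. We know of no earlier lower bound for solving (1.1). For arbitrary Lipschitz maps in dimension $n$, an $\varepsilon$-fixed point costs $\Theta(\varepsilon^{-(n-1)})$ evaluations [10, 5, 6]. That result does not settle (1.1), where $\Pi$ is known and the unknown operator is nonexpansive or contractive. In the Euclidean case, a contraction $T$ makes $\Pi T$ a contraction, and $O(\log(1/\varepsilon))$ evaluations suffice.

We make three contributions, under the regularity assumptions of Section 2.1. First, the Fejér estimate holds for all Bregman-nonexpansive operators (Proposition 3.1), so it is not the obstacle. Second, we determine the cost of the step. Let $m$ count the directions in which $\Pi$ can expand by more than $T$ is guaranteed to contract. For $m\ge2$, we prove the lower bound $\Omega(\varepsilon^{-(m-1)})$ and match it outside finitely many critical contraction ratios (Theorem 3.2). Every exponent from $1$ to $n-2$ occurs, and the same construction gives an exponential lower bound in the dimension and nonexistence in $\ell^2$ (Section 5). Third, we show that strong convexity of the kernel does not give uniqueness, even for proximal operators (Section 7).

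The lower bounds use the Brouwer bounds of Chen and Teng [6] and Rubinstein [15] as inputs. The new ingredients are an embedding of Brouwer problems into (1.1) by operators that are Bregman contractions on their whole domain, and a dimension bound for approximate solutions, which yields the matching algorithm. The underlying expansion of $\Pi$ is a Bregman relative of the expansion of radial projections in non-Hilbert norms, studied by de Figueiredo and Karlovitz [8].

## 2. Preliminaries

Let $H$ be a real Hilbert space of dimension at least two, $h$ a Legendre function on $H$, and $U=\operatorname{int}\operatorname{dom}h$. Write

$$D(u,v)=D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle .$$

The three-point identity is

$$D(u,v)=D(u,z)+D(z,v)-\langle\nabla h(v)-\nabla h(z),u-z\rangle. \tag{2.1}$$

### 2.1. Standing assumptions

- **(H0)** *Throughout.* The kernel $h$ is $C^2$ on $U$, and $\nabla h$ is a $C^1$ diffeomorphism of $U$ onto an open convex set. The set $C\subset U$ is closed and convex, and $aI\preceq\nabla^2h\preceq bI$ on $C$ for some $0<a\le b$. The ball $B$ in (1.1) has $x\in U$ and $t>0$, and lies in $\operatorname{int}C$.
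- **(H1)** *For Theorem 3.2.* $H=\mathbb R^n$ and $C$ is compact.

Under (H1), the conditions on $h$ hold for every $C^2$ Legendre function with positive definite Hessian.

Put $\langle\xi,\eta\rangle_y=\langle\nabla^2h(y)\xi,\eta\rangle$, with associated norm $\|\cdot\|_y$. Taylor's formula gives

$$D(u,v)=\int_0^1(1-s)\,\|u-v\|^2_{v+s(u-v)}\,ds. \tag{2.2}$$

Hence $a\|u-v\|^2\le 2D(u,v)\le b\|u-v\|^2$ on $C$, and $2D(u,v)/\|u-v\|_y^2\to1$ as distinct points $u,v$ tend to $y$.

For $0<\theta\le1$, let $\mathcal T_\theta$ be the class of maps $T:C\to C$ such that

$$D(Tu,Tv)\le\theta^2D(u,v)\qquad(u,v\in C).$$

Thus $\mathcal T_1$ is the Bregman-nonexpansive class of [7]. Its members are $\sqrt{b/a}$-Lipschitz. For $\theta<1$ we speak of *Bregman contractions*. By (2.2) and Banach's argument, a Bregman contraction has a unique fixed point, to which its iterates converge linearly.

An *$\varepsilon$-step* is a point $z\in B$ with $\|z-\Pi Tz\|\le\varepsilon$. An algorithm knows $h,C,x,t,\theta,\varepsilon$ and may evaluate $T$ at points of $C$. All other computation is free. We write $N_\theta(\varepsilon)$ for the optimal worst-case expected number of evaluations among randomized algorithms that return an $\varepsilon$-step for every $T\in\mathcal T_\theta$. Asymptotics in $\varepsilon$ are taken as $\varepsilon\to0$, with the other data fixed.

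### 2.2. The projection onto a Bregman ball

Formula (2.3) below is known; see Cayton [4].

**Lemma 2.1.** *The map $\Pi$ is $(b/a)$-Lipschitz on $C$. Let $w\in U$ and $q=\nabla h(w)-\nabla h(x)$. Then $w\notin B$ and $z=\Pi w$ if and only if, for some $\rho\in(0,1)$,*

$$D(z,x)=t,\qquad \nabla h(z)=\nabla h(x)+\rho q. \tag{2.3}$$

*On $U\setminus B$ the map $\Pi$ is $C^1$, its derivative $\Pi'(w)$ takes values in $q^\perp$, and*

$$\langle\Pi'(w)\xi,\eta\rangle_z=\rho\,\langle\xi,\eta\rangle_w\qquad(\xi\in H,\ \eta\in q^\perp). \tag{2.4}$$

*Proof.* Put $z(s)=(\nabla h)^{-1}(\nabla h(x)+sq)$ for $0\le s\le1$. If $q\neq0$ and $s>0$, then

$$\frac d{ds}D(z(s),x)=s\langle q,\nabla^2h(z(s))^{-1}q\rangle>0.$$

So (2.3) has a solution exactly when $w\notin B$, and that solution is unique. The vector $\nabla h(w)-\nabla h(z)=(1-\rho)q$ is then a positive multiple of the gradient of $D(\cdot,x)$ at $z$. It is therefore normal to $B$, which means that $z=\Pi w$.

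The implicit function theorem shows that $\rho$ and $\Pi$ are $C^1$ functions of $w\notin B$. Differentiating (2.3) gives $\langle q,\Pi'(w)\xi\rangle=0$ and

$$\nabla^2h(z)\Pi'(w)\xi=\rho\nabla^2h(w)\xi+(\rho'(w)\xi)\,q.$$

Pairing with $\eta\in q^\perp$ proves (2.4). Finally, for $w,w'\in C$, adding the two normal-cone inequalities gives

$$a\|\Pi w-\Pi w'\|^2\le\langle\nabla h(w)-\nabla h(w'),\Pi w-\Pi w'\rangle,$$

and the Lipschitz bound follows. □

By (2.4), the adjoint of $\Pi'(w):(H,\|\cdot\|_w)\to(q^\perp,\|\cdot\|_z)$ is $\eta\mapsto\rho\eta$. In $\mathbb R^n$, its singular values are therefore

$$\sigma_k(w)=\max_{\substack{E\subset q^\perp\\ \dim E=k}}\ \min_{0\ne\eta\in E}\frac{\rho\|\eta\|_w}{\|\eta\|_z},\qquad1\le k\le n-1. \tag{2.5}$$

They are continuous on $U\setminus B$.

**Definition 2.2.** Under (H1), put $S_k=\sup_{w\in C\setminus B}\sigma_k(w)$ for $k<n$, and $S_n=0$. The *expansion index* is

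$$m(\theta)=\#\{k:\theta S_k>1\}.$$

The ratio $\theta$ is *noncritical* if $\theta<1$ and $\theta S_k\ne1$ for all $k$. At most $n$ ratios in $(0,1]$ are critical.

## 3. The Bregman Ball-Picard Step for Bregman-Nonexpansive Operators

We begin with the estimate asked for in [7, Section 7].

**Proposition 3.1** (Fejér estimate). *Assume (H0). Let $T\in\mathcal T_1$ and $x^*\in\operatorname{Fix}T$, and let $z$ solve (1.1). Then either $Tz=z$, or*

$$D(z,x)=t\quad\text{and}\quad D(x^*,z)<D(x^*,x)-t.$$

*In particular, if $B$ meets $\operatorname{Fix}T$, every solution of (1.1) is a fixed point of $T$.*

*Proof.* Suppose that $w=Tz\ne z$. Then $w\notin B$, so (2.3) holds. Since $D(x^*,w)\le D(x^*,z)$, identity (2.1) with $v=w$ gives $(1-\rho)\langle q,x^*-z\rangle\ge D(z,w)>0$. The same identity with $v=x$ gives

$$D(x^*,x)=D(x^*,z)+t+\rho\langle q,x^*-z\rangle .$$

This proves the strict inequality, which forces $x^*\notin B$. □

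The remaining difficulty is the step itself.

**Theorem 3.2.** *Assume (H0)+(H1). Let $0<\theta\le1$ and $m=m(\theta)$.*

*(i) If $m\ge1$, every nonempty compact subset of $\mathbb R^m$ is homeomorphic to the solution set of (1.1) for some $T\in\mathcal T_\theta$ with no fixed point in $B$.*

*(ii) If $m\ge2$, then $N_\theta(\varepsilon)=\Omega(\varepsilon^{-(m-1)})$.*

*(iii) Suppose that $\theta$ is noncritical. If $m\ge2$, then*

$$N_\theta(\varepsilon)=\Theta\big(\varepsilon^{-(m-1)}\big).$$

*If $m=1$, then $N_\theta(\varepsilon)=O(\log^2(1/\varepsilon))$. If $m=0$, then for every $T\in\mathcal T_\theta$ the step is unique and the iterates of $\Pi T$ converge to it linearly.*

We prove (i) and (ii) here, and (iii) in Section 4. The construction uses the fact that where $\Pi$ expands, a local inverse of $\Pi$ contracts.

**Lemma 3.3** (embedding). *Assume (H0) and let $0<\theta\le1$. Let $w_0\in\operatorname{int}C\setminus B$ and $z_0=\Pi w_0$, with $\rho,q$ as in (2.3). Write $|\cdot|=\|\cdot\|_{z_0}$. Suppose that a nonzero closed subspace $E\subset q^\perp$ satisfies*

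$$\rho\|\eta\|_{w_0}\ge\sigma|\eta|\quad(\eta\in E),\qquad\text{where }\theta\sigma>1.$$

*Let $X$ be the closed unit ball of $(E,|\cdot|)$, and let $M>0$. Then there are $\tau\in(0,1)$, $\kappa>0$, and Lipschitz maps $\chi:C\to X$ and $R:X\to C\setminus B$ with $\chi\Pi R=\mathrm{id}_X$, having the following property. For every $M$-Lipschitz map $F:X\to X$, the operator*

$$T_F=R\circ\big((1-\tau)I+\tau F\big)\circ\chi$$

*is a Bregman contraction in $\mathcal T_\theta$, and*

$$\operatorname{Fix}(\Pi T_F)=\Pi R(\operatorname{Fix}F),\qquad |F(\chi z)-\chi z|\le\kappa\|\Pi T_Fz-z\|\quad(z\in C). \tag{3.1}$$

*Proof.* Choose $\beta>1$ with $\beta^4<\theta\sigma$, and $\tau\in(0,1)$ with $1+\tau M\le\beta$. Then $F_\tau=(1-\tau)I+\tau F$ is a $\beta$-Lipschitz self-map of $X$. Let $P$ be the $\langle\cdot,\cdot\rangle_{z_0}$-orthogonal projection onto $E$.

*Construction of $R$.* For small $\xi\in E$, put $G(\xi)=P(\Pi(w_0+\xi)-z_0)$. By (2.4),

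$$\langle G'(0)\xi,\eta\rangle_{z_0}=\rho\langle\xi,\eta\rangle_{w_0}\qquad(\xi,\eta\in E).$$

Hence $G'(0)$ is invertible by the Lax–Milgram theorem. Taking $\eta=\xi$ gives $|G'(0)\xi|\ge\sigma\|\xi\|_{w_0}$. By the inverse function theorem, $G$ has a local inverse near $0$ that is $(\beta/\sigma)$-Lipschitz from $|\cdot|$ to $\|\cdot\|_{w_0}$.

For small $r>0$, define $R(u)=w_0+G^{-1}(ru)$. Then $R(X)\subset C\setminus B$ and, by (2.2),

$$\sqrt{2D(Ru,Rv)}\le\frac{\beta^2r}{\sigma}|u-v|\qquad(u,v\in X). \tag{3.2}$$

Since $\Pi$ is Lipschitz, $|\Pi Ru-z_0|\le Kr$ on $X$, with $K$ independent of $r$.

*Construction of $\chi$.* Let $\pi$ be the $|\cdot|$-metric projection of $H$ onto $\{|y|\le Kr\}$, and set

$$\chi(z)=\operatorname{Proj}_X\big(r^{-1}P\pi(z-z_0)\big).$$

Then $\chi\Pi Ru=\operatorname{Proj}_X(r^{-1}G(G^{-1}(ru)))=u$. We claim that, for small $r$,

$$r|\chi z-\chi z'|\le\beta\sqrt{2D(z,z')}\qquad(z,z'\in C). \tag{3.3}$$

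Put $y=z-z_0$ and $y'=z'-z_0$. The left side is at most $|\pi y-\pi y'|$. By (2.2), there is $r_0>0$, independent of $r$, such that $|z-z'|\le\beta\sqrt{2D(z,z')}$ when $|y|,|y'|\le r_0$. This proves (3.3) for such pairs.

Suppose next that $|y|>r_0$. Write $\pi y=Kr\,y/\mu(y)$, where $\mu(y)=\max(Kr,|y|)$ is $1$-Lipschitz. Then

$$|\pi y-\pi y'|\le Kr\left(\frac{|y-y'|}{\mu(y)}+\frac{|y'|\,|\mu(y)-\mu(y')|}{\mu(y)\mu(y')}\right)\le\frac{2Kr}{r_0}|z-z'|.$$

The same final bound holds if $|y'|>r_0$. Since $|z-z'|\le\sqrt{b/a}\,\sqrt{2D(z,z')}$, inequality (3.3) follows once $2Kr\sqrt{b/a}\le r_0$.

*Conclusion.* Fix such an $r$. Inequalities (3.2) and (3.3) give

$$D(T_Fz,T_Fz')\le(\beta^4/\sigma)^2D(z,z'),$$

and $\beta^4/\sigma<\theta$. Moreover $\chi\Pi T_F=F_\tau\chi$, so

$$\chi(\Pi T_Fz)-\chi z=\tau\big(F(\chi z)-\chi z\big).$$

This yields the inequality in (3.1), with $\kappa=\sqrt b/(\tau r)$. If $z=\Pi T_Fz$, it follows that $\chi z\in\operatorname{Fix}F$ and $z=\Pi R\chi z$. Conversely, if $Fu=u$, then $\Pi T_F(\Pi Ru)=\Pi Ru$. □

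*Proof of Theorem 3.2 (i) and (ii).* Since $\theta S_m>1$ and $\sigma_m$ is continuous, some $w_0\in\operatorname{int}C\setminus B$ has $\theta\sigma_m(w_0)>1$. By (2.5), Lemma 3.3 applies with $\dim E=m$. Identify $X$ with the Euclidean unit ball of $\mathbb R^m$.

(i) After scaling, the given compact set $Y$ lies in $X$. Pick $y_0\in Y$. Following Robbins [14], take

$$F(u)=u+\tfrac12\operatorname{dist}(u,Y)(y_0-u).$$

This is a Lipschitz self-map of $X$ with $\operatorname{Fix}F=Y$. By (3.1), the solution set for $T_F$ is $\Pi R(Y)$, which $\chi$ maps homeomorphically onto $Y$. The range of $T_F$ is disjoint from $B$.

(ii) We use the following result of Chen and Teng [6, Theorem 2.2]. Consider maps $f:\{1,\dots,J\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ such that $v+f(v)$ always belongs to the grid, and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Each such map has a zero. For fixed $m\ge2$, any randomized algorithm that finds one needs $\Omega(J^{m-1})$ expected queries in the worst case.

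Let $\bar f$ be the multilinear interpolation of such an $f$. The map $I+\bar f$ sends $[1,J]^m$ into itself, and has a Lipschitz constant $M$ depending only on $m$. No two vertices of a unit cell carry opposite nonzero values. If none of them is a zero, then $\|\bar f\|_1=1$, and so $\|\bar f\|_2\ge m^{-1/2}$, throughout that cell.

Scale the cube and the map by $1/(J\sqrt m)$, so that the cube lies in $X$. Precomposing with the metric projection onto the scaled cube gives an $M$-Lipschitz map $F:X\to X$. If $|Fu-u|<1/(Jm)$, the projection of $u$ onto the cube satisfies the same inequality. It therefore lies in a cell with a zero vertex.

The objects $R,\chi,\tau,\kappa$ of Lemma 3.3 do not depend on $f$ or $J$. An evaluation of $T_F$ needs at most $2^m$ queries to $f$. For $J=\lfloor1/(2m\kappa\varepsilon)\rfloor$, inequality (3.1) shows that an $\varepsilon$-step reveals a zero of $f$ after $2^m$ further queries. Thus $2^m(N_\theta(\varepsilon)+1)=\Omega(\varepsilon^{-(m-1)})$. □

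**Remark 3.4.** The hard operators are Bregman contractions with a common ratio less than one. Their own fixed points can be approximated with $O(\log(1/\varepsilon))$ evaluations. A single step is thus much harder than the problem that the method is meant to solve.

## 4. Solving the Implicit Step

Assume (H0)+(H1), and let $\theta$ be noncritical. Then $\theta\max(1,S_{m+1})<1$. Let $p$ be the Euclidean projection onto $C$, and define

$$V(w)=w-T\Pi pw\quad(w\in\mathbb R^n),\qquad Z_\delta=\{w:\|V(w)\|\le\delta\}.$$

The field $V$ is $L$-Lipschitz, with $L=1+(b/a)^{3/2}$. Since $T\Pi pw\in C$, every $w\in Z_\delta$ satisfies

$$\|w-pw\|\le\delta,\qquad pw\in Z_\delta. \tag{4.1}$$

Consequently $\Pi pw$ is a $(b\delta/a)$-step. After rescaling $\varepsilon$, it suffices to find a point of $Z_\varepsilon$.

**Lemma 4.1** (approximate solutions are at most $m$-dimensional). *There is a constant $K$ such that, for all $T\in\mathcal T_\theta$ and $0<\delta\le\ell$, every subset of $Z_\delta$ of diameter at most $\ell$ can be covered by at most $K(\ell/\delta)^m$ sets of diameter at most $K\delta$.*

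*Proof.* Choose $\gamma>\max(1,S_{m+1})$ and $\theta'>\theta$ with $\theta'\gamma<1$. Fix $w_0\in C$ and put $z_0=\Pi w_0$. We first find a linear map $\Lambda$ of rank at most $m$, and $r>0$, such that

$$\|\Pi w-\Pi w'-\Lambda(w-w')\|_{z_0}\le\gamma\|w-w'\|_{w_0} \tag{4.2}$$

for all $w,w'\in C$ within distance $r$ of $w_0$.

If $w_0\notin B$, let $\Lambda$ consist of the first $m$ terms of the singular value decomposition of $\Pi'(w_0)$. The remainder has norm at most $S_{m+1}<\gamma$, and (4.2) follows from continuity of $\Pi'$.

If $w_0\in B$, then $z_0=w_0$, and we take $\Lambda=0$. On $B$, the map $\Pi$ is the identity. At points $w\notin B$ tending to $w_0$, the local norms at $w$, $\Pi w$ and $w_0$ agree up to a factor tending to one. By (2.5), $\Pi'(w)$ has norm at most $\gamma$ with respect to $\|\cdot\|_{w_0}$ at such points near $w_0$. Integrating along the at most three pieces into which $B$ divides a segment gives (4.2).

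Now let $w,w'\in C\cap Z_\delta$ be within distance $r$ of $w_0$, and suppose $\delta\le r$. Then $T\Pi w,T\Pi w'$ are within $2r$ of $w_0$, while $\Pi w,\Pi w'$ are within $br/a$ of $z_0$. By (2.2), we may decrease $r$, independently of $T$, so that

$$\|T\Pi w-T\Pi w'\|_{w_0}\le\theta'\|\Pi w-\Pi w'\|_{z_0}.$$

Together with (4.2), this gives

$$(1-\theta'\gamma)\|w-w'\|_{w_0}\le2\sqrt b\,\delta+\theta'\|\Lambda(w-w')\|_{z_0}.$$

Hence, for some $K_0\ge2$ independent of $T$ and $\delta$,

$$\|w-w'\|\le K_0\big(\delta+\|\Lambda(w-w')\|\big). \tag{4.3}$$

For $\delta>r$, inequality (4.3) holds because $\|w-w'\|\le2r$.

Finitely many of these neighborhoods cover $C$. Let $Y\subset Z_\delta$ have diameter at most $\ell$. In each neighborhood, partition $p(Y)$ according to the position of $\Lambda w$ in a grid of mesh $\delta$ in the range of $\Lambda$. There are $O((\ell/\delta)^m)$ nonempty pieces, each of diameter $O(\delta)$ by (4.1) and (4.3). By (4.1), their closed $\delta$-neighborhoods cover $Y$. □

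The algorithm below uses divide-and-conquer on a boundary invariant, as in Chen and Deng [5]. That finitely many values of a Lipschitz map determine its degree is also classical [2]. The gain comes from cutting at random and refining only near $Z_\delta$.

*Proof of Theorem 3.2 (iii).* Suppose first that $m=0$. Give $C$ the metric obtained by taking the infimum of $\int\|\dot y(s)\|_{y(s)}ds$ over Lipschitz curves in $C$. It is bi-Lipschitz equivalent to the Euclidean metric. By (2.2), $T$ multiplies the speed of a curve by at most $\theta$ almost everywhere. The map $\Pi$ preserves the speed at almost every time when the curve is in $B$, and multiplies it by at most $S_1$ elsewhere. Thus $\Pi T$ is a contraction with factor $\theta\max(1,S_1)<1$, and Banach's theorem applies.

Now let $m\ge1$. Choose a cube $Q_0$ containing $C$ in its interior. The straight homotopy from $V$ to $w\mapsto w-x$ has no zeros outside $C$, so the Brouwer degree $\deg(V,Q_0)$ equals $1$.

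Call a closed box with center $c$ and diameter $d$ *certified* if $V(c)$ has been evaluated and $\|V(c)\|>Ld$. We maintain a box $Q$, initially $Q_0$, such that $\deg(V,Q)\ne0$ and $\partial Q$ is covered by $\partial Q_0$ and certified boxes. A round has three parts.

1. Choose a hyperplane $W$ perpendicular to a longest side of $Q$, uniformly in the middle third of that side.
2. Process $Q$ recursively. To process a box, evaluate $V$ at its center $c$. If $\|V(c)\|\le\varepsilon$, stop and return $c$. Otherwise, unless the box is certified, split it into $2^n$ congruent boxes and process those meeting $W$.
3. Replace $Q$ by one of the two parts cut out by $W$ on which the degree is nonzero.

*Correctness.* A box with $Ld\le\varepsilon$ is never split, so part 2 terminates. If the algorithm has not stopped, $W\cap Q$ is then covered by certified boxes.

Let $\tilde T\in\mathcal T_\theta$ be any operator consistent with all answers so far, and let $\tilde V$ be its field. Every convex combination of $V$ and $\tilde V$ is $L$-Lipschitz and takes the observed values. It therefore has no zero in a certified box. It also has no zero outside $C$. By homotopy invariance, $V$ and $\tilde V$ have the same degree on each part of $Q$. These two degrees are thus determined by the answers, and their sum is nonzero. So part 3 needs no further evaluation.

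The side lengths of $Q$ always differ by a factor of at most $3$. Every $n$ rounds multiply the longest side by at most $2/3$. Since $Q$ contains a zero, it cannot be certified, and the algorithm stops at the latest when $L\operatorname{diam}Q\le\varepsilon$. There are $O(\log(1/\varepsilon))$ rounds.

*Cost.* Condition on $Q$. Its dyadic boxes of level $j$ have diameter $d_j=2^{-j}\operatorname{diam}Q$, and their centers are $d_j/(3\sqrt n)$-separated. Such a box can be split only if its center lies in $Z_{Ld_j}$. Lemma 4.1, with $\delta=Ld_j$ and $\ell=Ld_0$, shows that $O(2^{jm})$ boxes have this property. This family does not depend on $W$, and each member meets $W$ with probability at most $3\cdot2^{-j}$. The expected cost of the round is therefore

$$O\Big(1+\sum_{j\ge0:\ Ld_j>\varepsilon}2^{j(m-1)}\Big).$$

For $m=1$ this is $O(\log(1/\varepsilon))$, giving $O(\log^2(1/\varepsilon))$ in total. For $m\ge2$ it is $O(1+(\operatorname{diam}Q/\varepsilon)^{m-1})$. Summing over the geometrically shrinking boxes gives $O(\varepsilon^{-(m-1)})$, which matches (ii). □

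## 5. Entropic and Nearly Quadratic Kernels

We first show that every exponent from $1$ to $n-2$ occurs.

**Corollary 5.1.** *Let $n\ge3$, $2\le k\le n$, $m=\min(k,n-1)$, and*

$$h(y)=\sum_{i\le k}(y_i\log y_i-y_i)+\frac12\sum_{i>k}y_i^2 .$$

*For every Bregman ball $B\subset U$ of positive radius and every $\theta\in(0,1)$, there is a compact set $C_0\subset U$ such that $N_\theta(\varepsilon)=\Theta(\varepsilon^{-(m-1)})$ for all compact convex $C$ with $C_0\subset C\subset U$. For the entropy ($k=n$), this is $\Theta(\varepsilon^{-(n-2)})$.*

*Proof.* Define $w_s$ by $\nabla h(w_s)=\nabla h(x)+s(e_n-e_1-\dots-e_m)$. Its last coordinate tends to infinity, so it lies outside the compact set $B$ for large $s$. By (2.3), $z=\Pi w_s$ is then independent of $s$, and $\rho=s_0/s$ for a constant $s_0>0$.

The space $E=\operatorname{span}\{e_i+e_n:i\le m\}$ lies in $q^\perp$. Since $(w_s)_i=x_ie^{-s}$ for $i\le m$, there is $c>0$ such that $\|\eta\|_{w_s}\ge ce^{s/2}\|\eta\|_z$ on $E$. Hence $\sigma_m(w_s)\to\infty$. Let $C_0$ contain a neighborhood of $B$ and a point $w_s$ with $\theta\sigma_m(w_s)>1$.

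If $m=n-1$, then $S_{m+1}=0$. Otherwise $m=k$, and every subspace of dimension $m+1$ contains a nonzero vector whose first $k$ coordinates vanish. All local norms agree on that vector, so $S_{m+1}\le1$. In both cases $\theta$ is noncritical and $m(\theta)=m$, and Theorem 3.2 applies. □

The obstruction persists for well-conditioned kernels.

**Corollary 5.2.** *Let $\alpha>0$ and*

$$h(y)=\tfrac12\|y\|^2+\alpha\sqrt{1+\|y\|^2},$$

*so that $I\preceq\nabla^2h\preceq(1+\alpha)I$. There are $s,t,\varepsilon_0>0$ and $\theta\in(0,1)$, depending only on $\alpha$, such that the following hold with $x=se_1$ and $C=H$.*

*(i) For $H=\ell^2$, there is $T\in\mathcal T_\theta$ for which (1.1) has no solution, although $T$ has a fixed point.*

*(ii) For $H=\mathbb R^n$, we have $N_\theta(\varepsilon_0)\ge2^{\Omega(n)}$ as $n\to\infty$.*

*Proof.* Work first in $\ell^2$. Take $w_0=0$, $z_0=e_1$, $s>1$ and $t=D(e_1,x)$. Then (2.3) holds with

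$$\rho=1-\frac{\|\nabla h(e_1)\|}{\|\nabla h(se_1)\|}.$$

On $E=q^\perp=e_1^\perp$, we have $\rho\|\eta\|_{w_0}=\sigma\|\eta\|_{z_0}$, where

$$\sigma=\rho\sqrt{\frac{1+\alpha}{1+\alpha/\sqrt2}}.$$

Choose $s$ so large that $\sigma>1$, and then $\theta\in(1/\sigma,1)$. Lemma 3.3 applies.

(i) In orthonormal coordinates of $(E,|\cdot|)$, consider the following variant of Kakutani's map [11]:

$$F(u)=(1-|u|,u_1,u_2,\dots).$$

It is a $2$-Lipschitz self-map of $X$. A fixed point would have equal coordinates and hence be $0$, but $F(0)\ne0$. By (3.1), $\Pi T_F$ has no fixed point.

(ii) Rubinstein's construction [15, Theorem 3.2 and Corollary 4.4], as recorded in [1], provides absolute constants $M,\varepsilon_1>0$ with the following property. For $M$-Lipschitz self-maps of $[0,1]^d$ in the norm $d^{-1/2}\|\cdot\|_2$, finding a point with residual at most $\varepsilon_1$ needs $2^{\Omega(d)}$ randomized queries.

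Apply Lemma 3.3 once in $\ell^2$ with this $M$, and put $\varepsilon_0=\varepsilon_1/\kappa$. View $\mathbb R^n$ as $\operatorname{span}(e_1,\dots,e_n)$. Place the normalized cube of dimension $n-1$ isometrically in $X\cap\mathbb R^n$. Extend each hard map to $F:X\to X$ by precomposing with the metric projection onto the cube.

Both $\nabla h$ and its inverse multiply each vector by a positive scalar. By (2.3), $\Pi$ preserves $\mathbb R^n$ and restricts to the projection for the $n$-dimensional problem. For the same reason, the map $G$ in Lemma 3.3 multiplies each vector by a positive scalar; here $P$ is the usual orthogonal projection, since $\nabla^2h(e_1)$ is diagonal. Hence $R(X\cap\mathbb R^n)\subset\mathbb R^n$, and $T_F$ restricts to a member of $\mathcal T_\theta$ on $\mathbb R^n$.

Each evaluation of $T_F$ uses one evaluation of $F$. If $z$ is an $\varepsilon_0$-step, then by (3.1) the projection of $\chi z$ onto the cube has residual at most $\varepsilon_1$. □

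## 6. Consistency Check

For $h=\frac12\|\cdot\|^2$, formula (2.5) gives $\sigma_k(w)=\rho<1$, so $m(\theta)=0$ for all $\theta\le1$. The lower bounds then do not apply. For $\theta<1$, Theorem 3.2 (iii) recovers uniqueness and linear convergence for the Euclidean step.

The index also distinguishes among nonquadratic kernels. For the Burg entropy $h(y)=-\sum_i\log y_i$, equation (2.3) reads

$$\frac1{z_i}=\frac{1-\rho}{x_i}+\frac{\rho}{w_i}>\frac\rho{w_i}.$$

Thus $\rho\|\eta\|_w<\|\eta\|_z$ for $\eta\ne0$, and again $m(\theta)=0$. Under (H0)+(H1), the inner iteration proposed in [7] therefore converges linearly for every Burg contraction. For the entropy in Corollary 5.1, no algorithm has logarithmic worst-case cost.

## 7. Discussion: The Resolvent Case

Our query lower bounds do not concern the resolvents $J_\lambda=(\nabla h+\lambda A)^{-1}\nabla h$ treated in [7], which have additional structure. If $z=\Pi w$ and $w=J_\lambda z\notin B$, then (2.3) gives

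$$(1-\rho)\big(\nabla h(x)-\nabla h(w)\big)\in\lambda A w,$$

that is, $w=J_{\lambda/(1-\rho)}x$. Each nonterminal step is therefore determined by the scalar $\rho$.

Remark 3.2 of [7] proposes to obtain uniqueness from uniform convexity of $h$. The next result rules this out, since it applies, for example, to the kernels of Corollary 5.2.

**Proposition 7.1.** *Let $n\ge2$. Suppose that $h\in C^3(\mathbb R^n)$ is not quadratic and has positive definite Hessian and surjective gradient. For every $\lambda>0$, there are a Bregman ball $B$ and a proper closed convex function $f$, having minimizers but none in $B$, such that (1.1) has a continuum of solutions for $T=(\nabla h+\lambda\partial f)^{-1}\nabla h$.*

*Proof.* Choose $z$ such that $c=\nabla^3h(z)\ne0$. The cubic form $c(\eta,\eta,\eta)$ is odd and nonzero, so it is not constant on the connected unit sphere of $\|\cdot\|_z$. Hence there are $\eta,\nu$ with $\langle\eta,\nu\rangle_z=0$ and $c(\eta,\eta,\nu)>0$.

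Define $w$ by $\nabla h(w)=\nabla h(z)+s\nabla^2h(z)\eta$. Then $w=z+s\eta+o(s)$, so

$$\langle\eta,\nu\rangle_w=s\,c(\eta,\eta,\nu)+o(s)>0$$

for small $s>0$. Fix such an $s$. For small $\beta>0$, the vector $\xi=\nu-\beta\eta$ satisfies

$$\langle\xi,\nu\rangle_w-\|\xi\|_w^2=\beta\langle\xi,\eta\rangle_w>0.$$

Choose $\rho\in(0,1)$ with $\rho\langle\xi,\nu\rangle_w>\|\xi\|_w^2$. Define $x$ by $\nabla h(z)=(1-\rho)\nabla h(x)+\rho\nabla h(w)$, and put $t=D(z,x)$. The ball $B$ is compact, so (H0) holds with a large Euclidean ball as $C$. By Lemma 2.1, $w\notin B$ and $\Pi w=z$. Moreover, $q^\perp$ is the $\langle\cdot,\cdot\rangle_z$-orthogonal complement of $\eta$.

Put $w_u=w+u\xi$ and $g(u)=\langle\nabla h(\Pi w_u)-\nabla h(w_u),\xi\rangle$. By (2.4),

$$g'(0)=\langle\Pi'(w)\xi,\nu\rangle_z-\|\xi\|_w^2=\rho\langle\xi,\nu\rangle_w-\|\xi\|_w^2>0.$$

Choose $u_0>0$ so that $g$ is increasing and $w_u\notin B$ for $|u|\le u_0$. Set $f(w_u)=\lambda^{-1}\int_0^ug$ on this segment, and $f=+\infty$ elsewhere. Then $f$ is proper, closed and convex, and it attains its minimum only outside $B$.

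For $|u|<u_0$, we have $\lambda\partial f(w_u)=\{v:\langle v,\xi\rangle=g(u)\}$. This set contains $\nabla h(\Pi w_u)-\nabla h(w_u)$, so $T(\Pi w_u)=w_u$. The points $\Pi w_u$ are therefore distinct solutions of (1.1). □

## 8. Conclusion

Under (H0), the Fejér estimate of [7] extends to every Bregman-nonexpansive operator, but existence of the step can fail in infinite dimension, even for contractions. On compact finite-dimensional domains and at noncritical ratios, the expansion index determines the cost of the step: it is at most polylogarithmic for $m\le1$, and $\Theta(\varepsilon^{-(m-1)})$ for $m\ge2$. The lower bound also holds at critical ratios, including $\theta=1$, where we have not proved a matching upper bound. That question, and whether a deterministic algorithm attains the same order, remain open.
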